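# The Achievable Region of Markdown Pricing Under an Unknown Demand Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a seller who can only lower prices over $n$ rounds and whose demand curve is an unknown member of a given family. Existing theory concerns the worst case: Jia, Li and Ravi (2023) obtain regret $\tilde O(n^{k/(k+1)})$ for families with crossing number $k$, which is tight for some such families. We determine which regrets can be achieved *simultaneously on the individual curves*. Our answer is tight up to polylogarithmic factors for every analytic family, with no assumption on the shape of revenue or on the optimal price. A profile of regret budgets is achievable if and only if it admits no *ladder*, a deterministic obstruction. Consequently, (i) every markdown policy is matched on all curves at once by a myopic threshold rule, (ii) a nearly Bayes-optimal markdown policy can be computed in polynomial time for any prior, and (iii) we obtain the exact trade-off between regret exponents when the crossing number is unknown. For several products with arbitrary cross-price effects, the achievable region is the convex hull of the profiles with no *branching* ladder.

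## 1. Introduction

A markdown cannot be undone. A seller who leaves a price gives up both the revenue and the information that it could still provide. Jia, Li and Ravi (2023) studied this difficulty for parametric demand. They introduced the *crossing number* $k$ of a family, and proved regret bounds $O(\log^2 n)$ for $k=0$ and $\tilde O(n^{k/(k+1)})$ for $k\ge1$. For each $k$, they exhibited a family on which the bound is tight.

A seller rarely treats all curves alike, however. She may have a prior from earlier seasons, or she may trust a linear model but want protection against curvature. The relevant object is then the *regret profile* of a policy, which lists its regret under each curve. Knowing the achievable profiles settles the minimax, Bayesian and model-selection problems together. This is our first question.

> *Q1) Which regret profiles can markdown policies achieve, and does one simple kind of policy achieve them all?*

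Retailers also mark down related products together. The seller must then decide in which direction to move as well as when, and each direction rules out others.

> *Q2) Is there an equally complete answer for several products?*

We answer both questions, up to a factor that is polylogarithmic in $n$ for analytic families and $n^{o(1)}$ for infinitely differentiable ones.

### 1.1. Our Contributions

1. **Ladders.** A curve *vetoes* a price if its loss there is large relative to the information that the price yields. A ladder is a nested system of vetoes covering all prices. Ladders are the only obstruction to a regret profile (Theorems 1 and 2). No criterion that examines a bounded number of curves at a time can replace them (Proposition 2).
2. **A Complete Class of Policies.** The *Hold-Until-Veto* (HUV) policy keeps its price until a surviving curve vetoes it.
   - **Domination.** Every markdown policy is matched on all curves simultaneously by an HUV policy (Corollary 1).
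   - **Arbitrary priors.** A polynomial-time algorithm finds an HUV policy with nearly optimal Bayesian regret (Theorem 3).
   - **Unknown crossing number.** We find the exact frontier of regret exponents (Theorem 4). In particular, regret $\tilde O(\sqrt n)$ on linear demand excludes regret $O(n^{1-b})$ on quadratic demand, for every $b>0$.
3. **Several Products.** We characterize the achievable region for multi-product markdowns, and more generally for any pricing rule that allows prices to be held or skipped (Theorem 5).

| | Jia, Li and Ravi (2023) | This work |
|---|---|---|
| Criterion | Worst-case regret | Entire regret profile |
| Tight for | One family per crossing number | Every analytic family |
| Optimal price | Unique, stationary, Lipschitz in the parameter | Unrestricted |
| Products | One | Any fixed number |

*Table 1. Scope of the results.*

We do not optimize logarithmic factors, so our bounds do not detect the separation between $\log n$ and $\log^2n$ at $k=0$. They also lose polynomial factors on families with only finitely many derivatives.

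### 1.2. Related Work

Chen (2021) and Jia, Li and Ravi (2021) proved that markdown pricing has minimax regret $\tilde\Theta(n^{3/4})$ for Lipschitz unimodal revenue. Salem, Gupta and Kamble (2021) obtained $\tilde O(\sqrt n)$ regret with monotone decisions in several dimensions, for separable, smooth, convex costs satisfying the Polyak–Łojasiewicz inequality.

Without constraints on the action sequence, Koolen (2013) and Lattimore (2015) studied regret frontiers with one budget per expert or arm. Hadiji (2019) found the frontier for unknown smoothness. The decision-estimation coefficient (Foster et al. 2021) describes minimax regret for general model classes when every action is always available. We know of no earlier description of the achievable profiles under irreversible decisions.

We borrow several tools. The veto compares loss with information, as in information-directed sampling (Russo and Van Roy 2018, Kirschner and Krause 2018). Our confidence sets follow Russo and Van Roy (2013), and our determinant arguments follow Abbasi-Yadkori, Pál and Szepesvári (2011). Lemma 1 adapts the online coreset of Woodruff and Yasuda (2022). Theorem 3 uses the primal-dual idea of Bar-Yehuda and Even (1981). The random rounding in Theorem 5 is familiar from replicable learning (Impagliazzo et al. 2022).

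## 2. Formulation and Basic Assumptions

The horizon $n\ge3$ is known. We first take a finite price set $P=\{p_1>\dots>p_M\}\subset[0,1]$ and a finite family $\mathcal F$ of curves $g:P\to\mathcal M$, where $\mathcal M\subseteq[0,1]$ is an interval. Proposition 1 removes both finiteness restrictions. In round $t$, the seller posts $X_t\in P$ and observes a demand $D_t\sim Q_{g(X_t)}$, where $g$ is the true curve and $Q_\mu$ has mean $\mu$.

**Definition 1 (Markdown policy).** A *policy* chooses $X_t$ from past observations and private randomness. It is a *markdown* policy if $X_1\ge\dots\ge X_n$ on every history.

**Definition 2 (Regret and profiles).** Let $r_g(p)=p\,g(p)$ and $\Delta_g(p)=\max_{q\in P}r_g(q)-r_g(p)$. The *regret* is $\mathrm{Reg}(X,g)=\mathbb E_g\sum_{t=1}^n\Delta_g(X_t)$. A *profile* is a function $B:\mathcal F\to[1,\infty)$.

**Assumption 1 (Noise).** There is a constant $c_0$ such that for all $\mu,\nu\in\mathcal M$, all $v$ and all $\alpha\ge1$,
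$$\mathbb E_{D\sim Q_\mu}e^{v\cdot(D-\mu)}\le e^{|v|^2/2},\qquad \int\Big(\frac{dQ_\mu}{dQ_\nu}\Big)^{\alpha}dQ_\nu\le e^{c_0\alpha^2|\mu-\nu|^2}.$$

Unit-variance Gaussian demand satisfies this assumption. So does Bernoulli demand with means bounded away from $0$ and $1$, by $z^\alpha\le e^{\alpha(z-1)}$ and Hoeffding's lemma.

Let $K\ge1$ be the dimension of the linear span of $\mathcal F$. Our bounds do not depend on $M$, and are tight up to powers of
$$L=K\log(Kn)+\log|\mathcal F|.$$

Call a family on $[0,1]$ *analytic* if its members extend holomorphically, with a common bound, to a common complex neighborhood of $[0,1]$. This covers every real-analytic model with a compact parameter set, including polynomial, exponential and logit demand, and arbitrary mixtures of such a model. Call a family *smooth* if its derivatives of each order are uniformly bounded.

**Proposition 1 (Reduction to the finite case).** *Let $\mathcal G$ be analytic or smooth, with values in a compact subset of the interior of $\mathcal M$. Let $P$ be the grid of mesh $n^{-2}$ in $[0,1]$. For large $n$, there is a map $g\mapsto\hat g$ onto a finite family $\mathcal F$ with $\max_P|g-\hat g|\le2n^{-2}$, where $L=O(\log^2n)$ in the analytic case and $L=n^{o(1)}$ in the smooth case. A markdown policy for either problem converts to one for the other, with regrets under $g$ and $\hat g$ differing by $O(1)$, uniformly in $g$.*

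Constants may depend on $c_0$, and $\tilde O,\tilde\Omega$ hide powers of $\log n$.

## 3. Ladders

### 3.1. An illustrative example: two curves

Fix $k\ge1$, put $\gamma=2^{-k-2}$, and define
$$d_0(p)=\gamma(2-p),\qquad d_j(p)=d_0(p)+\gamma\,2^j(1-p)^j\quad(1\le j\le k).\tag{1}$$
The pair $d_0,d_k$ is essentially the hard instance of Jia, Li and Ravi (2023). Take a small $h>0$. Above $1-h$, the curve $d_k$ loses a constant per round, and telling the curves apart takes about $h^{-2k}$ rounds. Below $1-h$, the curve $d_0$ loses at least $\gamma h^2$ in every remaining round.

So $d_k$ objects to the high prices unless its budget is about $h^{-2k}$, and $d_0$ objects to the low prices unless its budget is about $nh^2$. Equating the budgets gives $n^{k/(k+1)}$. A ladder generalizes this picture by allowing a different objector at each price.

### 3.2. Vetoes and Ladders

For nonempty $S\subseteq\mathcal F$, the *width* at $p$ is $w_S(p)=\max_{f,g\in S}|f(p)-g(p)|$. The next two definitions apply to any positive function $B$.

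**Definition 3 (Veto).** A curve $g\in S$ *vetoes $p$ in $S$* if
$$\Delta_g(p)>B(g)\Big(\frac1n+w_S(p)^2\Big).$$

**Definition 4 (Ladder).** A *ladder* for $B$ is a sequence $g_1,\dots,g_M\in\mathcal F$, possibly with repetitions, such that $g_i$ vetoes $p_i$ in $\{g_i,\dots,g_M\}$ for every $i$. If no ladder exists, $B$ is *ladder-free*.

### 3.3. The Number of Curves in a Ladder

Let $J$ be the largest integer with $J\le3(K+1)\log(1+Jn^2)$. Then $J=O(L)$.

**Lemma 1 (Pruning).** *Let $B$ be a profile and $(g_1,x_1),\dots,(g_T,x_T)$ be curve–price pairs. Write $u_t=\Delta_{g_t}/B(g_t)$ and suppose $u_t(x_t)>1/n$ for all $t$. Then there is a set $A$ of at most $J$ indices such that each $t$ has some $j(t)\in A$ with*
$$j(t)\ge t\qquad\text{and}\qquad u_{j(t)}(x_t)\ge u_t(x_t)/\sqrt J.$$

Apply this to a ladder and replace each $g_i$ by $g_{j(i)}$. Since $j(i)\ge i$, the widths can only shrink. We obtain a ladder for $B/\sqrt J$ with at most $J$ distinct curves, which we call the *pruned ladder*. The number of curves cannot be reduced to a constant.

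**Proposition 2 (Few curves do not suffice).** *For each fixed $m\ge1$ and large $n$, there are $m+1$ decreasing demand curves whose minimax markdown regret is $\tilde\Omega(\sqrt n)$, while every proper subfamily has minimax markdown regret $\tilde O(n^{1/2-1/(4m)})$.*

Thus a complexity measure defined as a maximum over pairs of curves cannot determine even the minimax regret. Appendix A proves the results of this section.

## 4. A Single Product

### 4.1. The Hold-Until-Veto Policy

Let $\mathrm{SE}_t(g)=\sum_{s\le t}|D_s-g(X_s)|^2$ and $\beta=4\log(n|\mathcal F|)$.

> **Algorithm 1: The policy $\mathrm{HUV}_B$.**
>
> Initialize $S\leftarrow\mathcal F$ and $i\leftarrow1$. For $t=1,\dots,n$:
> 1. While some curve vetoes $p_i$ in $S$, set $i\leftarrow i+1$.
> 2. Post $X_t=p_i$ and observe $D_t$.
> 3. Delete from $S$ every $g$ with $\mathrm{SE}_t(g)>\min_{f\in S}\mathrm{SE}_t(f)+\beta$.

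The policy never estimates the optimal price and never looks ahead. All planning is contained in the choice of $B$.

**Theorem 1 (Upper bound).** *If the profile $B$ is ladder-free, then $\mathrm{HUV}_B$ never runs out of prices, and*
$$\mathrm{Reg}(\mathrm{HUV}_B,g)=O(L^2)\,B(g)\qquad\text{for every }g\in\mathcal F.$$

A run that exhausted the prices would itself produce a ladder. The true curve survives with high probability and does not veto any posted price, so its regret is controlled by the sum of squared widths. Appendix B gives the details.

### 4.2. Lower Bound

Every ladder imposes a linear inequality on the regrets of all markdown policies. Let $c_1=e^{c_0+1}$.

**Proposition 3 (Ladder inequality).** *Let $G$ be the set of curves in a ladder for a positive function $B$. Every markdown policy $X$ satisfies*
$$\sum_{g\in G}\frac{1+\mathrm{Reg}(X,g)}{B(g)}\ge\frac1{c_1\log n}.$$

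The proof, in Appendix C, runs the policy under the last curve of the ladder. Each round adds loss to some objector in proportion to the information collected. Hence some objector uses a large part of its budget before the policy can rule it out.

Put $\Lambda=c_1J^{3/2}\log n=O(L^3)$. Suppose that a profile $B$ has a ladder, and let $G$ be the set of curves in the pruned ladder. Applying Proposition 3 to $B/\sqrt J$ gives, for every markdown policy $X$,
$$B(g)\le\Lambda\,(1+\mathrm{Reg}(X,g))\quad\text{for some }g\in G.\tag{2}$$
This proves the converse of Theorem 1.

**Theorem 2 (Lower bound).** *For every markdown policy $X$, the profile $g\mapsto2\Lambda(1+\mathrm{Reg}(X,g))$ is ladder-free.*

Together, the two theorems answer Q1.

**Corollary 1 (Complete class).** *For every markdown policy $X$, there is a profile $B$ such that*
$$\mathrm{Reg}(\mathrm{HUV}_B,g)=O(L^5)\,(1+\mathrm{Reg}(X,g))\qquad\text{simultaneously for all }g\in\mathcal F.$$

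Constant profiles give a formula for the minimax regret as a special case. Up to adding $1$ to both quantities and a factor $O(L^3)$, it equals
$$\max_{g_1,\dots,g_M\in\mathcal F}\ \min_{i}\ \frac{\Delta_{g_i}(p_i)}{1/n+w_{\{g_i,\dots,g_M\}}(p_i)^2}.$$

### 4.3. Arbitrary Priors

For a prior $\pi$ on $\mathcal F$, let $\mathrm{OPT}(\pi)$ be the infimum of $\sum_g\pi(g)\mathrm{Reg}(X,g)$ over markdown policies.

**Theorem 3 (Bayesian regret).** *Using a number of arithmetic operations polynomial in $|\mathcal F|$, $M$ and $\log n$, one can compute a ladder-free profile $B$ with*
$$\sum_g\pi(g)\,\mathrm{Reg}(\mathrm{HUV}_B,g)=O(L^6)\,(1+\mathrm{OPT}(\pi)).$$

By (2), each ladder requires a large budget for one of at most $J$ curves. Choosing $B$ is therefore a hitting-set problem with small sets, which we solve approximately in Appendix B.

### 4.4. Unknown Crossing Number

Let $\mathcal G_{k_0}\subseteq\dots\subseteq\mathcal G_k$ be analytic families as in Proposition 1, with $k_0\ge0$. Suppose that each curve $g$ has an optimal price $p_g^*$ such that, for a constant $c$,

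- **(A)** $\Delta_g(p)\le c\,(p-p_g^*)^2$ for all $p\in[0,1]$;
- **(B)** $|p_f^*-p_g^*|\le c\,|I|^{-j}\sup_I|f-g|$ for all $f,g\in\mathcal G_j$ and all nondegenerate intervals $I\subseteq[0,1]$.

Both conditions hold under the assumptions of Jia, Li and Ravi (2023) when $\mathcal G_j$ has crossing number at most $j$. First-order optimality and smoothness give (A). Robust parametrization and the Lipschitz optimal price give (B).

**Theorem 4 (The price of adaptation).** *Let $1\ge b_{k_0}\ge\dots\ge b_k>0$. If*
$$b_j+j\,b_{k_0}\le1\qquad\text{for }j=k_0,\dots,k,\tag{3}$$
*then a single markdown policy has regret $\tilde O(n^{1-b_j})$ on $\mathcal G_j$ for every $j$. For the families $\mathcal G_j=\{d_0,\dots,d_j\}$ from (1), with Gaussian or Bernoulli demand, condition (3) is also necessary.*

Taking $k_0=k$ recovers the rate $n^{k/(k+1)}$. Taking $k_0=1$ and $b_1=1/2$ leaves no feasible $b_2>0$. Without monotonicity, in contrast, a linear bandit algorithm has regret $\tilde O(\sqrt n)$ on all polynomials of degree at most $k$ at once.

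## 5. Several Products

Now let there be $\ell$ products. The set $P\subset[0,1]^\ell$ is finite, curves take values in $\mathcal M\subseteq[0,1]^\ell$, and $r_g(p)=p\cdot g(p)/\ell$. We read $|\cdot|$ as the Euclidean norm and let constants depend on $\ell$. Assumption 1 and Definition 3 are unchanged, and the assumption covers multinomial choice with all outcome probabilities bounded away from zero. Proposition 1 holds with $L=O(\log^{\ell+1}n)$ in the analytic case.

**Definition 5 (Pricing rule).** A *pricing rule* is a finite set $\mathcal C$ of finite sequences in $P$, called *routes*, that is closed under taking subsequences and contains a nonempty route. A policy *obeys* $\mathcal C$ if its price sequence, after merging consecutive repetitions, always lies in $\mathcal C$.

For multi-product markdowns, the routes are the decreasing chains in the coordinatewise order. Limits on the number of price changes or price increases are also pricing rules.

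**Definition 6 (Branching ladder).** A *branching ladder* for $B$ assigns a set $S_R\subseteq\mathcal F$ to every nonempty route $R$ such that (i) some curve vetoes the last price of $R$ in $S_R$, and (ii) $S_{R'}\subseteq S_R$ whenever $R$ is a prefix of $R'$.

In this setting, an *HUV policy* is Algorithm 1 together with a rule that selects the first price and the next price after each veto.

**Theorem 5 (Achievable region under any pricing rule).**

*(a) If a profile $B$ has no branching ladder, then some HUV policy obeying $\mathcal C$ has regret $O(L^2)B(g)$ under every $g\in\mathcal F$.*

*(b) For every policy $X$ obeying $\mathcal C$, there is a finitely supported random profile $B$ that never has a branching ladder and satisfies*
$$\mathbb E\,B(g)=O(L^9)\,(1+\mathrm{Reg}(X,g))\qquad\text{for every }g\in\mathcal F.$$

This answers Q2. Up to powers of $L$, the achievable region is the convex hull of the profiles with no branching ladder. Every policy is matched within $O(L^{11})$ by an HUV policy whose profile is drawn once, before the first round. We do not claim that the route can be computed efficiently.

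Part (b) needs a different argument from Theorem 2, because the objectors now depend on a random route. We simulate $X$ on randomly rounded curves and branch over all possible roundings. A fixed curve is close to the roundings on only $O(1)$ branches in expectation, and we let its budget pay for all of those branches.

## Appendix A. Omitted Proofs in Sections 2 and 3

### A.1. Proof of Proposition 1

An analytic family is approximated uniformly within $n^{-2}$ by polynomials of degree $O(\log n)$ in each variable (Bernstein's theorem). For a smooth family, degree $n^{o(1)}$ suffices (Jackson's theorem). The approximants form a bounded subset of a normed space of dimension $K'=O(\log^\ell n)$ or $K'=n^{o(1)}$, respectively.

Let $\mathcal F$ be a maximal $n^{-2}$-separated subset of the approximants in the supremum norm, restricted to $P$. Comparing volumes gives $\log|\mathcal F|=O(K'\log n)$. Every $g$ is within $2n^{-2}$ of some $\hat g\in\mathcal F$, whose values lie in $\mathcal M$ for large $n$.

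Rounding prices down to the grid preserves monotonicity, and a grid policy is already a policy on the continuum. The curves are uniformly Lipschitz, so each conversion changes the mean demands and the gaps by $O(n^{-2})$. By Assumption 1 with $\alpha=2$, the demand laws in each round differ by $O(n^{-2})$ in total variation. The two runs can therefore be coupled to agree with probability $1-O(1/n)$, and their regrets differ by $O(1)$. ∎

### A.2. Proof of Lemma 1

We use the following form of the elliptical potential bound.

**Lemma 2 (Potential bound).** *If a $T\times T$ matrix $U$ has rank $d\le K+1$ and entries in $[-1,1]$, then*
$$\sum_{t=1}^T\frac{U_{tt}^2}{n^{-2}+\sum_{s\le t}U_{ts}^2}\le(K+1)\log(1+Tn^2).$$

*Proof.* Using an orthonormal basis of the row space, write $U_{ts}=\theta_t^\top\phi_s$ with $\sum_s\phi_s\phi_s^\top=I_d$ and $|\theta_t|^2\le T$. Let $H_t=(Tn^2)^{-1}I_d+\sum_{s\le t}\phi_s\phi_s^\top$. The $t$-th denominator is at least $\theta_t^\top H_t\theta_t$. By Cauchy–Schwarz, the $t$-th term is at most
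$$\phi_t^\top H_t^{-1}\phi_t=1-\frac{\det H_{t-1}}{\det H_t}\le\log\frac{\det H_t}{\det H_{t-1}}.$$
These logarithms sum to $d\log(1+Tn^2)$. ∎

To prove Lemma 1, start with $A=\emptyset$ and scan $t=T,\dots,1$. If $u_t(x_t)^2>\sum_{j\in A}u_j(x_t)^2$, add $t$ to $A$ and set $j(t)=t$. Otherwise, some $j>t$ already in $A$ has $u_j(x_t)\ge u_t(x_t)/\sqrt{|A|}$, and we take it as $j(t)$.

List the final set $A$ as $j_1,j_2,\dots$ in order of insertion, and put $U_{ab}=u_{j_b}(x_{j_a})$. The entries lie in $[0,1]$. The rank is at most $K+1$, because each $u_j$ lies in the span of the constants and the revenue functions. Moreover, $U_{aa}^2$ exceeds both $n^{-2}$ and $\sum_{b<a}U_{ab}^2$. Every term in Lemma 2 therefore exceeds $1/3$, so $|A|\le J$. ∎

### A.3. Proof of Proposition 2

Fix $1\ge p_1>\dots>p_{m+1}\ge1/2$. For $j\le m$, let $\delta_j=n^{-j/(4m)}$ and $\omega_j=n^{-1/4}\sqrt{\delta_j}$, so that $\omega_j=o(\delta_m)$. Define $g_1,\dots,g_{m+1}$ through their revenues: for $j\le m$,
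$$r_{g_j}(p_i)=\frac14+\begin{cases}\omega_i,&i\le j,\\ \delta_j,&i>j,\end{cases}\qquad\quad r_{g_{m+1}}(p_i)=\frac14-\delta_1\mathbf 1\{i=m+1\}.$$
The demands tend to $1/(4p)$, so they are decreasing for large $n$.

For $i\le m$, we have $\Delta_{g_i}(p_i)>\delta_i/2$ and $1/n+w_{\{g_i,\dots,g_{m+1}\}}(p_i)^2\le5\delta_i/\sqrt n$. Also $\Delta_{g_{m+1}}(p_{m+1})=\delta_1$. Thus $g_1,\dots,g_{m+1}$ is a ladder for $B\equiv\sqrt n/10$, and Proposition 3 gives the lower bound.

If $g_{m+1}$ is removed, then $p_{m+1}$ is optimal for all remaining curves. If $g_i$ is removed for some $i\le m$, post $p_i$ for $O(\omega_i^{-2}\log n)$ rounds. This decides, with error probability at most $1/n$, whether the truth is $g_{m+1}$. Stay at $p_i$ if it is, and move to $p_{m+1}$ otherwise. The final price is optimal when the decision is correct. Every remaining curve has gap at most $\delta_in^{-1/(4m)}$ at $p_i$, so the regret is $O(n^{1/2-1/(4m)}\log n)$. ∎

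## Appendix B. Details of the Upper Bounds

### B.1. Proof of Theorem 1

The set $S$ shrinks over time and is never empty. Suppose the policy passes $p_M$, and let $g_i$ be a curve whose veto made it leave $p_i$. At that moment, $S\supseteq\{g_i,\dots,g_M\}$. Passing to a subset cannot increase the width, so $g_1,\dots,g_M$ is a ladder, a contradiction.

Let $f$ be the true curve. For $g\in\mathcal F$, put $v_s=g(X_s)-f(X_s)$ and $\xi_s=D_s-f(X_s)$. By Assumption 1, $\exp\big(\sum_{s\le t}(v_s\cdot\xi_s/2-|v_s|^2/8)\big)$ is a supermartingale. Ville's inequality and a union bound show that, with probability at least $1-1/n$, for all $g$ and $t$,
$$\mathrm{SE}_t(g)-\mathrm{SE}_t(f)=\sum_{s\le t}\big(|v_s|^2-2v_s\cdot\xi_s\big)\ge\frac12\sum_{s\le t}|v_s|^2-\beta.$$
On this event $f$ is never deleted. Moreover, every $g$ in the set $S_t$ used in round $t$ satisfies $\sum_{s<t}|g(X_s)-f(X_s)|^2\le4\beta$.

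Choose $f_t\in S_t$ maximizing $|f_t(X_t)-f(X_t)|$, and let $U_{ts}=f_t(X_s)-f(X_s)$. Then $w_{S_t}(X_t)\le2|U_{tt}|$, and each denominator in Lemma 2 is at most $4\beta+2$. Hence
$$\sum_{t=1}^nw_{S_t}(X_t)^2\le4(4\beta+2)(K+1)\log(1+n^3)=O(L^2).\tag{4}$$
Since $f$ does not veto $X_t$ in $S_t$,
$$\sum_t\Delta_f(X_t)\le B(f)\Big(1+\sum_tw_{S_t}(X_t)^2\Big)=O(L^2)B(f).$$
The complementary event contributes at most $1$ to the expected regret. ∎

### B.2. Proof of Theorem 3

**Finding a ladder.** Given $B$, make the following pass for each $f\in\mathcal F$. Start with $S=\mathcal F$. For $i=1,\dots,M$, repeatedly delete any $g\in S$ with
$$\frac1n+|g(p_i)-f(p_i)|^2\ge\max_{g'\in S}\frac{\Delta_{g'}(p_i)}{4B(g')}.$$
The pass fails if $S$ becomes empty. Otherwise, once no deletion is possible, record a maximizer $g_i$ and go to the next price.

A successful pass produces a ladder for $B$, because $w_S(p_i)\le2\max_{g\in S}|g(p_i)-f(p_i)|$. Conversely, suppose $4B$ has a ladder $g_1',\dots,g_M'$, and consider the pass with $f=g_M'$. While $g_i'$ remains in $S$, none of $g_i',\dots,g_M'$ can be deleted at $p_i$. By induction on $i$, this pass succeeds. Thus we either find a ladder for $B$ or certify that $4B$ is ladder-free.

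**Raising the budgets.** Give the curves of zero prior probability the budget $n$, and all others the budget $1$. A curve can veto only if its budget is below $n$. While a ladder for $B$ is found, prune it and let $G$ be its set of curves. Put $y=\min_{g\in G}\pi(g)B(g)$, and increase $B(g)$ by $y/\pi(g)$ for each $g\in G$. When no ladder is found, output $4B$.

Each iteration doubles some budget that is below $n$. Hence there are at most $|\mathcal F|\lceil\log_2n\rceil$ iterations.

Fix any markdown policy $X$ and let $B^*(g)=\Lambda(1+\mathrm{Reg}(X,g))$. In each iteration, (2) gives some $g\in G$ with $B(g)\le B^*(g)$. Charge $y$ to this curve. The update raises $\pi(g)B(g)$ by $y$ and leaves it at most $2\pi(g)B^*(g)$, so the total charge to $g$ is at most $2\pi(g)B^*(g)$. Each iteration raises $\sum_g\pi(g)B(g)$ by at most $Jy$. At termination, therefore,
$$\sum_g\pi(g)B(g)\le1+2J\sum_g\pi(g)B^*(g).$$
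Take the infimum over $X$ and apply Theorem 1 to $4B$. ∎

### B.3. Proof of Theorem 4: Sufficiency

Discretize $\mathcal G_k$ by Proposition 1. Represent each member of $\mathcal F$ by a preimage in $\mathcal G_j$ with $j$ as small as possible, and call $j$ its *class*. Let $h_j=n^{-b_j/2}$, and write $h(g)=h_j$ when $g$ has class $j$. Put
$$\lambda=\lceil\log_2n\rceil+2,\qquad B(g)=2c\lambda^2n\,h(g)^2.$$
By Theorem 1, it suffices to show that $B$ is ladder-free for large $n$.

Suppose that a ladder exists, and index it by price as $(g_q)_{q\in P}$. Let $S_q=\{g_p:p\le q\}$ and $\alpha(q)=(1+n\,w_{S_q}(q)^2)^{1/2}\ge1$. Discretization changes gaps by $O(n^{-2})$, while $h_j^2\ge1/n$. The veto condition and (A) therefore give
$$|q-p^*_{g_q}|>\lambda\,h(g_q)\,\alpha(q)\qquad(q\in P).\tag{5}$$

Call $q\in P$ *late* if some $g\in S_q$ has $p_g^*-q>\lambda h(g)$. By (5), the price $0$ is late. Let $x$ be the largest late price, witnessed by a curve $f$ of class $m$. The interval $I=(x,x+\lambda h_m]$ lies below $p_f^*$ and contains no late price. So for $q\in I\cap P$, inequality (5) forces $p^*_{g_q}<q$, and hence
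$$p_f^*-p^*_{g_q}>\lambda\,h(g_q)\,\alpha(q).\tag{6}$$

Split $I$, from the top down, into intervals $I_1,\dots,I_\lambda$ of length $h_m$. Each contains grid points. Let $A_s=\max_{I_s\cap P}\alpha$. Take $q\in I_{s+1}\cap P$, and let $j$ be the class of $g_q$. Both $f$ and $g_q$ belong to $S_{q'}$ for all $q'\in I_s\cap P$, so
$$\sup_{I_s}|f-g_q|\le A_s/\sqrt n+O(n^{-2})\le2A_s/\sqrt n.$$
Condition (B) and (6) now give
$$\lambda h_j\,\alpha(q)\le2cA_s\,n^{-1/2}h_m^{-\max(j,m)}.$$

We claim that $b_j+\max(j,m)\,b_m\le1$. For $j\ge m$, this follows from (3) and $b_m\le b_{k_0}$. For $j<m$, it follows from (3) and $b_j+mb_m\le b_m+mb_j$. Therefore $n^{-1/2}\le h_jh_m^{\max(j,m)}$, and $A_{s+1}\le(2c/\lambda)A_s\le A_s/2$ for large $n$. Since $A_1\le\sqrt{1+n}$, we get $A_\lambda<1$, a contradiction. ∎

### B.4. Proof of Theorem 5(a)

Consider a game that starts with the empty route and $S=\mathcal F$. The seller extends the route within $\mathcal C$ by one price $p$. Nature then replaces $S$ by a subset in which some curve vetoes $p$. They alternate, and a player who cannot move loses.

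The game is finite, so one player has a winning strategy. A winning strategy for Nature is a branching ladder. Hence the seller has one.

Run Algorithm 1 with prices chosen by this strategy, treating the surviving set at each veto as Nature's move. The policy always has a next price. Its posted prices, after merging repetitions, form a subsequence of a route, so it obeys $\mathcal C$. The regret analysis in B.1 applies, with Lemma 2 used on each coordinate to obtain (4) up to a factor $\ell$. ∎

## Appendix C. Details of the Lower Bounds

### C.1. Change of Measure

**Lemma 3 (Nearby environments).** *Run a policy $X$ in an environment that sees $X_t$, chooses $\mu_t\in\mathcal M$ from the history and private randomness, and draws $D_t\sim Q_{\mu_t}$. If $\sum_t|\mu_t-g(X_t)|^2\le1/\log n$ on every history, then*
$$\mathbb E\sum_t\Delta_g(X_t)\le c_1(1+\mathrm{Reg}(X,g)).$$

*Proof.* Let $\mathbb E'$ refer to the experiment that chooses $\mu_t$ in the same way but draws $D_t\sim Q_{g(X_t)}$. Let $\mathcal L$ be the likelihood ratio of the original experiment to this one, and put $\alpha=\log n$. Successive conditioning in Assumption 1 gives $\mathbb E'\mathcal L^\alpha\le n^{c_0}$.

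The sum $Z=\sum_t\Delta_g(X_t)$ lies in $[0,n]$, and $\mathcal L\le c_1+c_1^{1-\alpha}\mathcal L^\alpha$. Hence
$$\mathbb EZ=\mathbb E'[Z\mathcal L]\le c_1\mathbb E'Z+c_1^{1-\alpha}n^{c_0+1}=c_1\mathrm{Reg}(X,g)+c_1.\qquad∎$$

### C.2. Proof of Proposition 3

Write $X_t=p_{i_t}$, so that $i_t$ is nondecreasing. Let $f=g_M$ and $a_i=1/n+w_{\{g_i,\dots,g_M\}}(p_i)^2$. Let $\tau$ be the first $t$ with $\sum_{s\le t}a_{i_s}\ge1/\log n$. Since $a_i\ge1/n$, we have $\tau\le n$. For $g\in G$, define
$$Z_g=\sum_{t\le\tau}\Delta_g(X_t)\,\mathbf 1\{g_{i_t}=g\}.$$
The veto conditions imply that, on every history,
$$\sum_{g\in G}\frac{Z_g}{B(g)}\ge\sum_{t\le\tau}a_{i_t}\ge\frac1{\log n}.\tag{7}$$

Fix $g\in G$, and let $i(g)$ be its last position in the ladder. Let $\sigma$ be the first $t$ with $t=\tau$ or $i_t>i(g)$. Whether $t<\sigma$ is known once $X_t$ is posted. For such $t$, both $f$ and $g$ lie in $\{g_{i_t},\dots,g_M\}$, so
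$$\sum_{t<\sigma}|f(X_t)-g(X_t)|^2\le\sum_{t<\tau}a_{i_t}<\frac1{\log n}.$$
Lemma 3 thus applies to the environment that uses $f$ before round $\sigma$ and $g$ from then on.

By monotonicity, $Z_g$ depends only on $X_1,\dots,X_\sigma$. These prices have the same law in this environment as under $f$. Therefore $\mathbb E_fZ_g\le c_1(1+\mathrm{Reg}(X,g))$, and taking $\mathbb E_f$ in (7) completes the proof. ∎

### C.3. Proof of Theorem 4: Necessity

The revenue of $d_0$ is $\gamma(1-(1-p)^2)$. For $j\ge1$, the revenue of $d_j$ equals $0$, $5\gamma/4$ and $\gamma$ at $p=0,\frac12,1$, so its maximum is interior. This gives (A). A nonzero polynomial of degree at most $j$ has supremum norm $\Omega(|I|^j)$ on $I$, which gives (B).

Suppose $b_j+jb_{k_0}>1$, so that $j\ge1$. Choose $b\in(0,b_{k_0})$ with $b_j+jb>1$, and let $h=n^{-b/2}$. Round prices to the grid as in A.1. Assign $d_j$ to the prices above $1-h$ and $d_0$ to the others.

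Above $1-h$, the width is at most $h^j$, and the gap of $d_j$ is at least $\gamma/8$ for large $n$. At the other prices, the width is zero and the gap of $d_0$ is at least $\gamma h^2$. We therefore have a ladder for
$$B(d_0)=\tfrac\gamma2\,n^{1-b},\qquad B(d_j)=\tfrac\gamma{20}\min\{n,n^{jb}\}.$$
These budgets exceed $n^{1-b_{k_0}}$ and $n^{1-b_j}$, respectively, by positive powers of $n$. The claimed regret bounds would thus violate Proposition 3. ∎

### C.4. Proof of Theorem 5(b)

**Step 1: Epochs.** Let $W$ be the span of $\mathcal F$. By John's theorem, $W$ has a Euclidean norm with $\|u\|\le\max_{p}|u(p)|\le\sqrt K\|u\|$. Along a price sequence, define the quadratic forms
$$V_t(u)=\frac{\|u\|^2}{\ell n}+\sum_{s\le t}|u(X_s)|^2.$$
Then $V_0(f-g)\le1/n$ for $f,g\in\mathcal F$, and $V_n\le(1+K\ell n^2)V_0$.

Round $1$ starts an epoch. Round $t$ starts a new epoch if $\det V_t>2\det V_{t'}$, where $t'$ is the first round of the current epoch. The number of epochs is at most
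$$N=1+\lceil K\log_2(1+K\ell n^2)\rceil=O(L).$$
Within an epoch, $V_t\le2V_{t'}$, because the eigenvalues of $V_t$ relative to $V_{t'}$ are at least $1$ and have product at most $2$. Set
$$\rho=\frac1{KN},\qquad\zeta^2=\frac1{8KN\log n},\qquad\varepsilon=(\rho\zeta)^2.$$
Then $\varepsilon<1$ and $1/\varepsilon=O(L^7)$.

**Step 2: A random tree of simulations.** Draw the private randomness of $X$ and start simulating it. Whenever a price $X_t$ starts an epoch, tile $W$ by cubes of side $\zeta$ in coordinates orthonormal for $V_t$, with a fresh uniformly random shift. Create one branch for each cube that meets $\mathcal F$, and label it with a curve of $\mathcal F$ in that cube. On each branch, draw fresh demands from its label, beginning with $D_t$, until the next epoch starts or the horizon ends.

Call a path from the root *$g$-compatible* if $g$ lies in every cube selected along it, after each face of that cube is moved outward by $\rho\zeta$. Define
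$$Y(g)=\sum_{\text{complete }g\text{-compatible paths}}\ \sum_{t=1}^n\Delta_g(X_t),\qquad B(g)=\Big\lceil\frac{J^{3/2}}{\varepsilon}\,(1+Y(g))\Big\rceil.$$
The tree has at most $|\mathcal F|^N$ complete paths, so $B$ takes finitely many values. A partial $g$-compatible path extends to a complete one by always selecting the cube that contains $g$. Its accumulated gap under $g$ is therefore at most $Y(g)$.

**Step 3: The expected budget is small.** Fix $g$, and condition on a path up to the price $X_t$ that starts an epoch. Let $\nu(f)$ be the probability that $f$ labels a new branch whose enlarged cube contains $g$. By the uniform shift, the expected number of enlarged cubes containing $g$ is $(1+2\rho)^K$. Hence the total mass of $\nu$ lies between $1$ and $(1+2\rho)^K$. Every $f$ in its support satisfies $V_t(f-g)\le4K\zeta^2$.

Consider the environment that, at the start of each epoch, draws a curve from the normalized measure $\nu$ and uses it throughout that epoch. Write $\tilde{\mathbb E}$ for its expectation. The evolution of a branch depends only on its history and its label. Backward induction over the epochs thus gives
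$$\mathbb EY(g)\le(1+2\rho)^{KN}\,\tilde{\mathbb E}\sum_t\Delta_g(X_t)\le e^2\,\tilde{\mathbb E}\sum_t\Delta_g(X_t).$$
By Step 1, each epoch contributes at most $8K\zeta^2$ to $\sum_t|\mu_t-g(X_t)|^2$. The total is at most $1/\log n$. Lemma 3 yields $\mathbb EY(g)\le e^2c_1(1+\mathrm{Reg}(X,g))$, which gives the stated bound on $\mathbb EB(g)$.

**Step 4: There is no branching ladder.** Fix a realization of the tree, and suppose that $B$ has a branching ladder $(S_R)$. We walk down the tree as follows.

When $X_t$ is revealed, let $S_t$ be the set assigned to the route so far. Choose a curve $g_t$ that vetoes $X_t$ in $S_t$, and put $a_t=1/n+w_{S_t}(X_t)^2$. Stop at the first time $\tau$ with $\sum_{t\le\tau}a_t\ge\varepsilon$; necessarily $\tau\le n$. If a round $t<\tau$ starts an epoch, select the cube containing $g_t$.

The sets $S_t$ are nested. So for $t<\tau$ and $g\in S_t$,
$$V_t(g-g_t)\le\frac1n+\sum_{s\le t}w_{S_s}(X_s)^2\le\sum_{s\le t}a_s<(\rho\zeta)^2.$$
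Thus any cube selected in round $t$, once enlarged, contains all of $S_t$. It follows that for every $j\le\tau$, the partial path ending with the price $X_j$ is $g_j$-compatible. By Step 2, $\sum_{t\le j}\Delta_{g_j}(X_t)\le Y(g_j)$.

Finally, apply Lemma 1 to the pairs $(g_t,X_t)_{t\le\tau}$. Using the veto conditions,
$$\varepsilon\le\sum_{t\le\tau}a_t<\sum_{t\le\tau}\frac{\Delta_{g_t}(X_t)}{B(g_t)}\le\sqrt J\sum_{j\in A}\sum_{t\le j}\frac{\Delta_{g_j}(X_t)}{B(g_j)}\le\sqrt J\sum_{j\in A}\frac{Y(g_j)}{B(g_j)}<\varepsilon,$$
a contradiction. ∎
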